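# Continuous-Time Mean–Variance Portfolio Selection with Two Worst Cases

Claude

*Autonomous unpublished manuscript*

**Abstract**

An investor who is unsure of the appreciation rates of stocks may want a floor on expected wealth and a cap on its variance, each valid in every scenario. The two requirements generally have different worst cases. We study this problem in continuous time, with deterministic interest and volatility rates and an adapted risk premium ranging over closed convex sets that exclude zero. For uniformly bounded sets we determine the efficient frontier and the unique efficient portfolios by duality. For all such sets, bounded or not, we prove that the slope of the frontier is at least $\kappa\approx0.9138$ times the maximal worst-case Sharpe ratio found by Jin and Zhou. The constant is explicit and best possible, and an explicit feedback portfolio secures it. In contrast, the fraction secured by the Sharpe-optimal portfolio can be arbitrarily small.

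KEYWORDS: Portfolio selection, continuous time, ambiguity, worst-case variance, efficient frontier, Sharpe ratio, sharp constant.

## 1 Introduction

The model of Markowitz [11] minimizes variance at a prescribed expected return. In its single-period robust version, due to Goldfarb and Iyengar [5], the largest possible variance is minimized while the smallest possible mean is prescribed. A solution gives the investor two numbers that hold whichever scenario is true.

Jin and Zhou [8] wrote down the continuous-time analogue under ambiguous appreciation rates as their Problem (14). They set it aside because its two worst scenarios generally differ, and maximized the worst-case Sharpe ratio instead. They proved that the maximum is $\sqrt{e^{\Lambda}-1}$, where $\Lambda$ is the time integral of the squared minimal risk premium. It is attained by the classical portfolio of Zhou and Li [14] for that premium. A bound on the Sharpe ratio, however, lets the variance be large in scenarios where the mean is large. This raises a question: *how much of the Sharpe ratio must be given up to guarantee the mean and the variance separately?*

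The closest result is that of Ismail and Pham [7]. When only the covariance matrix is ambiguous, they solved the problem with separate worst cases by reducing it to one with a single worst case, so that nothing is given up. They left ambiguous drifts for future research. Pham, Wei and Zhou [12] allowed ambiguous drifts and correlations, but evaluated mean and variance in the same scenario, and their optimal portfolio is again of the classical form. Work on uncertain drift and volatility was also announced by Hu and Jin [6], and Bäuerle and MacKay [1] studied a criterion with learning. To our knowledge, the frontier with two worst cases under drift ambiguity has been neither determined nor compared with the Sharpe ratio.

In this paper we answer the question in the market of [8]. There is a strictly positive loss unless the optimal fund of [8] has an unambiguous drift (Theorem 3.2). Yet the loss never exceeds the fraction $1-\kappa\approx8.62\%$, whatever the horizon, the number of stocks, or the size and shape of the convex ambiguity set. This bound is sharp (Theorem 4.1), and it persists under compact convex ambiguity in drift and covariance jointly (Corollary 4.1). For bounded ambiguity we also identify the frontier and the efficient portfolios exactly, through a convex dual problem (Theorem 3.1).

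The portfolios required differ from the usual ones. The Sharpe-optimal portfolio can lose almost everything under the present criterion. Payoffs that depend only on terminal prices, which arise from the least favorable measures of Schied [13] and Bernard et al. [2] in the Black–Scholes market, cannot secure a universal fraction above $0.879$ (Proposition 4.2).

Two ideas are borrowed. The duality is an infinite-dimensional relative of the minimax theorem of Kim and Boyd [9]. Carrying a promised expectation as an extra state variable follows Bouchard, Elie and Touzi [3]. The main new step is to solve a self-similar free boundary problem associated with small $\Lambda$, and to build from its solution a portfolio that works for every $\Lambda$.

Section 2 describes the market. Section 3 formulates the model and solves it by duality. Section 4 constructs the explicit portfolio and proves the sharp bound. Section 5 concludes.

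## 2 Market Setting

Fix $T>0$ and a $d$-dimensional Brownian motion $W$. As in [8], there are a bank account with deterministic rate $r(\cdot)$ and $d$ stocks with a deterministic invertible volatility matrix $\sigma(\cdot)$. If the risk premium process is $\theta$, observing the prices is equivalent to observing
$$X(t)=W(t)+\int_0^t\theta(s)ds.$$
We describe a portfolio by $\pi(t)=e^{-\int_0^tr}\sigma(t)^\top\tilde\pi(t)$, where $\tilde\pi(t)$ lists the amounts held in the stocks. Discounted terminal wealth minus initial wealth is then the *gain*
$$G(\pi)=\int_0^T\pi(t)^\top dX(t).$$
The risk premium is only known to lie in a set $K(t)\subset\mathbb R^d$.

**Assumption 2.1** *$K(\cdot)$ is deterministic and measurable, with nonempty closed convex values not containing $0$. Its point $\theta^*(t)$ of least norm satisfies $\Lambda\triangleq\int_0^T|\theta^*(t)|^2dt<\infty$.*

This assumption is in force throughout. By convexity,
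$$\theta^*(t)^\top\theta\ge|\theta^*(t)|^2\qquad\forall\theta\in K(t).\tag{1}$$
We call $K$ *bounded* if all the sets $K(t)$ lie in one ball. The following notation will be used.

- $\Theta$ is the set of *scenarios*: $\mathcal F^W_t$-progressive processes with $\theta(t)\in K(t)$ and $\int_0^T|\theta|^2dt<\infty$ a.s.
- $\mathbb Q$ is Wiener measure, and $\mathbb P_\theta$ is the law of $X$ in scenario $\theta$. A Brownian motion plus an a.s. square-integrable adapted drift has an absolutely continuous law [10, Chapter 7], so $\mathbb P_\theta\ll\mathbb Q$.
- $\mathbb P^*=\mathbb P_{\theta^*}$, with expectation $\mathbb E^*$ and Brownian motion $W^*=X-\int_0^\cdot\theta^*dt$.
- $\rho(t)=\mathcal E_t(-\int\theta^{*\top}dW^*)$, where $\mathcal E$ is the stochastic exponential. Thus $\rho(T)=d\mathbb Q/d\mathbb P^*$ and $\mathbb E^*[\rho(T)^2]=e^\Lambda$.
- $\Pi$ is the set of progressive functionals $\pi$ of $X$ with $\mathbb E^*\int_0^T|\pi|^2dt<\infty$.

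The last condition excludes doubling strategies. By the Cauchy–Schwarz and Burkholder–Davis–Gundy inequalities, it gives $\mathbb E_{\mathbb Q}G(\pi)=0$. The worst-case mean and variance of $\pi\in\Pi$ are
$$m(\pi)=\inf_{\theta\in\Theta}\mathbb E_\theta G(\pi),\qquad v(\pi)=\sup_{\theta\in\Theta}\mathrm{Var}_\theta\,G(\pi).$$
Only portfolios with $v(\pi)<\infty$ are considered.

It is convenient to let the drift be a functional of the observed path. Let $\mathcal Z$ be the set of densities
$$Z=\mathcal E_T\Big(\int(\theta^*+\nu)^\top dX\Big),$$
where $\nu$ is a bounded progressive functional of $X$ with $\theta^*(t)+\nu(t)\in K(t)$. We write $\mathbb E_Z$ and $\mathrm{Var}_Z$ for moments under $Z\,d\mathbb Q$. The next lemma shows that these laws do not change the worst cases.

**Lemma 2.1** *For $Z\in\mathcal Z$ we have $\mathbb E_ZG(\pi)\ge m(\pi)$ and $\mathrm{Var}_ZG(\pi)\le v(\pi)$. If $K$ is bounded, then $d\mathbb P_\theta/d\mathbb Q\in\mathcal Z$ for every $\theta\in\Theta$.*

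*Proof:* Set $\nu=0$ at negative times, and let $\nu_n(t)$ be the projection of $\nu(t-1/n)$ onto $K(t)-\theta^*(t)$. The $\nu_n$ are uniformly bounded, and
$$|\nu_n(t)-\nu(t)|\le|\nu(t-1/n)-\nu(t)|.$$
The delay equation $dX=(\theta^*+\nu_n)dt+dW$ is solved step by step, and so defines a scenario $\theta_n\in\Theta$. The relative entropy of $Z\,d\mathbb Q$ with respect to $\mathbb P_{\theta_n}$ is $\frac12\mathbb E_Z\int_0^T|\nu-\nu_n|^2dt\to0$. Hence the densities converge in $L^1(\mathbb Q)$.

Write the variance as $\frac12\mathbb E(G-G')^2$, with $G'$ an independent copy of $G$. Fatou's lemma gives the variance bound. The laws of $G$ under $\mathbb P_{\theta_n}$ converge and have bounded variances, so their second moments are bounded. Their means therefore converge, which gives the mean bound.

If $K$ is bounded, the drift of $X$ in its own filtration is $\mathbb E[\theta(t)|\mathcal F^X_t]\in K(t)$. The last assertion follows from Girsanov's theorem. *Q.E.D.*

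## 3 Markowitz Model with Two Worst Cases

### 3.1 Model Formulation

For a target $z>0$, Problem (14) of [8] reads
$$\begin{array}{ll}\text{Minimize}&v(\pi)\\ \text{s.t.}&m(\pi)=z,\quad\pi\in\Pi.\end{array}\tag{2}$$
For portfolios with $m(\pi)>0$, put
$$H(\pi)=\frac{m(\pi)}{\sqrt{v(\pi)}},\qquad H=\sup_\pi H(\pi).$$
Both $m$ and $\sqrt v$ are positively homogeneous. Hence the value of (2) is $z^2/H^2$, and the frontier in the standard deviation–mean plane is a half-line of slope $H$.

The benchmark is [8, Theorem 4.1]. It states that the maximum of $\inf_\theta(\mathbb E_\theta G/\mathrm{Std}_\theta\, G)$ is
$$H^*\triangleq\sqrt{e^\Lambda-1},$$
attained by the positive multiples of the portfolio $\pi^*$ with
$$G(\pi^*)=1-e^{-\Lambda}\rho(T).\tag{3}$$
The cost of the second worst case is measured by $H/H^*$.

### 3.2 Efficient Portfolios

For $Z_1,Z_2\in\mathcal Z$ define
$$J(Z_1,Z_2)=\mathbb E_{\mathbb Q}\frac{(Z_2-1)^2}{Z_1}.$$

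**Lemma 3.1** *We have $H^2\le J(Z_1,Z_2)$. In particular, for every $\nu$ as in the definition of $\mathcal Z$,*
$$H^2\le\mathbb E^*\frac{(1-\rho(T))^2}{L},\qquad L=\mathcal E_T\Big(\int\nu^\top dW^*\Big),\tag{4}$$
*and $H\le H^*$.*

*Proof:* Let $G=G(\pi)$. Lemma 2.1, the identity $\mathbb E_{\mathbb Q}G=0$ and the Cauchy–Schwarz inequality give
$$m(\pi)\le\mathbb E_{\mathbb Q}\big[(Z_2-1)(G-\mathbb E_{Z_1}G)\big]\le\sqrt{J\,\mathrm{Var}_{Z_1}G}\le\sqrt{J\,v(\pi)}.\tag{5}$$
For (4), take $Z_2=1/\rho(T)$ and $Z_1=LZ_2$. The choice $\nu=0$ gives $H\le H^*$. *Q.E.D.*

**Theorem 3.1** *Suppose $K$ is bounded. Then $J$ has a minimizer $(Z_1,Z_2)$ on $\mathcal Z\times\mathcal Z$, and $H^2=J(Z_1,Z_2)$. Problem (2) has a unique optimal portfolio, whose gain is*
$$\frac z{H^2}\big(\Xi-\mathbb E_{\mathbb Q}\Xi\big),\qquad\Xi=\frac{Z_2-1}{Z_1}.$$

*Proof:* The elements of $\mathcal Z$ and their reciprocals are bounded in every $L^p(\mathbb Q)$, $p<\infty$. A positive $Z\in L^2(\mathbb Q)$ of mean one belongs to $\mathcal Z$ exactly when the integrand of its martingale $Z(t)$ lies in $Z(t)K(t)$. This condition is preserved by convex combinations and by $L^2$ limits; positivity of a limit follows from the bound on reciprocals. So $\mathcal Z$ is convex and weakly compact, as in Chen and Epstein [4].

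The functional $J$ is convex, and lower semicontinuous by Fatou's lemma. It therefore attains a minimum $J_0$, which is positive because $1\notin\mathcal Z$.

Differentiate $J$ along the segments from $Z_2$ and from $Z_1$ to any $Z\in\mathcal Z$, as the moment bounds permit. This gives
$$\mathbb E_Z\Xi-\mathbb E_{\mathbb Q}\Xi\ge\mathbb E_{Z_2}\Xi-\mathbb E_{\mathbb Q}\Xi=J_0,\qquad \mathbb E_Z\Xi^2\le\mathbb E_{Z_1}\Xi^2=J_0.$$
Since $\Xi\in L^4(\mathbb Q)$, martingale representation provides $\hat\pi\in\Pi$ with $G(\hat\pi)=\Xi-\mathbb E_{\mathbb Q}\Xi$. As $\mathbb E_{Z_1}\Xi=0$, Lemma 2.1 yields $m(\hat\pi)=v(\hat\pi)=J_0$. By Lemma 3.1, $H^2=J_0$ and $z\hat\pi/J_0$ is optimal.

Any optimal portfolio gives equality throughout (5), so its gain is affine in $\Xi$. The conditions $\mathbb E_{\mathbb Q}G=0$ and $\mathbb E_{Z_2}G=z$ fix both coefficients, and the gain determines the portfolio. *Q.E.D.*

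The next result does not need boundedness.

**Theorem 3.2** *We have $H=H^*$ if and only if, for a.e. $t$, equality holds in (1) on all of $K(t)$.*

*Proof:* If equality holds, then $\int_0^T\theta^{*\top}dX$ has the same law in all scenarios. So does (3), and hence $H(\pi^*)=H^*$.

Otherwise, select a bounded measurable $n(\cdot)$ with $\theta^*+n\in K$ and $\theta^{*\top}n>0$ on a set of positive measure. Put $\tau(t)=\int_t^T|\theta^*|^2ds$. The martingale
$$\mathbb E^*[(1-\rho(T))^2|\mathcal F^X_t]=1-2\rho(t)+\rho(t)^2e^{\tau(t)}$$
has integrand $2\rho(1-\rho e^\tau)\theta^*$ with respect to $W^*$. Apply (4) with $\nu=\delta(1-\rho e^\tau)^+n$, where $\delta\in[0,1]$. At $\delta=0$ the right side equals $(H^*)^2$, and its derivative is
$$-2\,\mathbb E^*\int_0^T\rho\,\big((1-\rho e^\tau)^+\big)^2\,\theta^{*\top}n\,dt<0.$$
Thus $H<H^*$. *Q.E.D.*

**Remark 3.1** With one stock, every nondegenerate interval produces a gap. The gap comes from drifts that react to the market. In a deterministic scenario, $\rho(T)$ is simply multiplied by a constant in $(0,1]$, so among such scenarios $\theta^*$ is worst for both moments of (3).

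## 4 The Cost of the Second Worst Case

### 4.1 An Explicit Portfolio

Let $N$ be a standard normal variable with density $\varphi$ and distribution function $\Phi$, and put
$$\psi(u)=\mathbb E(N-u)^+=\varphi(u)-u\Phi(-u).$$
The function $\varphi(x)\psi(-x)/\Phi(-x)^2$ increases strictly from $2/\pi$ to infinity on $[0,\infty)$. Indeed, both $\varphi(x)/\Phi(-x)$ and $\psi(-x)/\Phi(-x)$ are increasing. So there is a unique $\xi>0$ with
$$\varphi(\xi)\big(\varphi(\xi)+\xi\Phi(\xi)\big)=\Phi(-\xi)^2.\tag{6}$$
Define
$$A=\frac{\xi}{\varphi(\xi)+\xi\Phi(\xi)},\qquad\kappa=\sqrt{1-A/2}.\tag{7}$$
We have $0<A<1$ because $\psi(-\xi)>\xi$. Numerically, $\xi\approx0.1597$, $A\approx0.3300$ and $\kappa\approx0.9138$.

The construction rests on the function
$$\eta(u)=\begin{cases}\Big(1+u^2-A\,\mathbb E\big[((N-u)^+)^2\big]\Big)^{1/2},&u\ge-\xi,\\[4pt] -u+\psi(-u)/\Phi(-\xi),&u<-\xi.\end{cases}$$
Put $w(u)=\eta(u)-u\eta'(u)$, so that $\eta(0)=w(0)=\kappa$.

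**Lemma 4.1** *The function $\eta$ is $C^3$, with $\eta'(-\xi)=0$, $\eta''>0$, $\eta'(\pm\infty)=\pm1$ and $\eta(u)>|u|$. Moreover $0<w\le\kappa$, $w(\pm\infty)=0$, and*
$$w=\eta''+\frac{((\eta')^+)^2}{\eta}.\tag{8}$$
*For $u>0$ we have $\eta^2\le1+u^2$ and $u\eta\le(1+u^2)\eta'$.*

*Proof:* On the right branch, differentiation gives
$$\eta\eta'=u+A\psi(u),\qquad\eta\eta''+\eta'^2=1-A\Phi(-u)=\eta w.\tag{9}$$
With $C=1-A\mathbf 1_{N>u}>0$, the quantities $\eta^2$, $\eta\eta'$ and $\eta\eta''+\eta'^2$ are $\mathbb E[C(u-N)^2]$, $\mathbb E[C(u-N)]$ and $\mathbb EC$. So $\eta''>0$ by the Cauchy–Schwarz inequality. On the left branch,
$$\eta'=-1+\frac{\Phi(u)}{\Phi(-\xi)},\qquad\eta''=w=\frac{\varphi(u)}{\Phi(-\xi)}.$$

Both branches have zero derivative at $-\xi$. Their squared values there are $\varphi(\xi)/\psi(-\xi)$ and $\varphi(\xi)^2/\Phi(-\xi)^2$, which agree by (6). Thus $\eta$ is $C^1$ and satisfies (8) on both sides of $-\xi$. Equation (8) then shows that it is $C^3$.

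The limits and the positivity of $w$ can be read from these formulas. Since $w'=-u\eta''$, we have $w\le w(0)$. Since $(\eta/u)'=-w/u^2$, the ratio $\eta/|u|$ decreases to $1$ as $|u|$ grows on either half-line. Finally, $\eta^2\le1+u^2$ and $\eta\eta'\ge u$ on the right branch, which gives the last claim. *Q.E.D.*

For $\varepsilon>0$ and $\varepsilon u<1$, set
$$q=1-\varepsilon u,\qquad j=\eta'+\varepsilon w,\qquad\alpha=q\eta''+\frac{\eta'j^+}\eta,\qquad\beta=q^2\eta''+\frac{(j^+)^2}\eta.$$
At $\varepsilon=0$, equation (8) says that $\alpha=\beta=w$. The following inequalities are what allow $\eta$ to be used for every $\Lambda$.

**Lemma 4.2** *We have $\alpha\ge w$ and $\beta\ge(1+\varepsilon^2)w$.*

*Proof:* Suppose $u\ge-\xi$. Then $j>0$, and (9) gives $\eta'w-u\eta\eta''=A\varphi(u)$. Expanding in $\varepsilon$ and using (8), we obtain
$$\alpha-w=\varepsilon\frac{A\varphi(u)}\eta\ge0,\qquad\beta-(1+\varepsilon^2)w=\varepsilon(2-\varepsilon u)\frac{A\varphi(u)}\eta\ge0.$$

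Suppose $u=-x<-\xi$, and put $k=-\eta'(u)>0$. Then $\eta''=w$, $\eta=w+xk$ and $j=\varepsilon w-k$. As a function of $x$, the quantity $x\eta-k$ is positive at $\xi$ and has derivative $2xk\ge0$. Hence $x\ge k/\eta$. As $j^+\le\varepsilon w$,
$$\alpha-w\ge\varepsilon w(x-k/\eta)\ge0.$$
If $\varepsilon\ge k/w$, then
$$\beta-(1+\varepsilon^2)w=\varepsilon w(2+\varepsilon x)(x-k/\eta)+k^2/\eta\ge0.$$
If $\varepsilon\le k/w$, then $\beta-(1+\varepsilon^2)w=\varepsilon w[2x+\varepsilon(x^2-1)]$. The bracket is affine in $\varepsilon$ and positive at $0$. It is nonnegative at $k/w$ by the preceding case, and hence in between. *Q.E.D.*

We now describe how to trade a single fund whose cumulative gain is $Y(t)$, $0\le t\le\Lambda$. Let
$$\varepsilon(t)=\sqrt{e^{\Lambda-t}-1}.$$
There are two state variables. The first, $y$, is the investor's gain shifted by a constant. The second, $M$, is a promised lower bound on the conditional mean of $y(\Lambda)$. For $t<\Lambda$ and $M>y$, define $s>0$ and $u\in\mathbb R$ by
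$$M=-s\eta'(u),\qquad D\triangleq\frac{M-y}{\varepsilon(t)}=s\,w(u).\tag{10}$$
The ratio $\eta'/w$ has derivative $\eta\eta''/w^2>0$ and range $\mathbb R$, and the Jacobian of $(s,u)\mapsto(M,D)$ is $s\eta\eta''>0$. So this map is a $C^2$ diffeomorphism onto $\{D>0\}$. Note that $y=-sj$. The quantity $s^2$ will bound the conditional second moment of $y(\Lambda)$.

Start from $(s,u)=(1,0)$, so that $M(0)-y(0)=\kappa H^*$, and solve
$$dy=\frac{s\beta}\varepsilon\,dY,\qquad dM=\frac{s\alpha}\varepsilon\,(dY-dt)\tag{11}$$
in the domain $\mathcal O=\{t<\Lambda,\ M>y,\ \varepsilon u<1\}$. The coefficients are locally Lipschitz, so there is a unique strong solution up to a lifetime $\zeta\le\Lambda$. We show below that $(M,y)$ has a limit at $\zeta$. The holding in the fund is
$$p(t)=\begin{cases}s\beta/\varepsilon,&t<\zeta,\\ 0,&t\ge\zeta,\ M(\zeta)=y(\zeta),\\ -y(t),&t\ge\zeta,\ M(\zeta)>y(\zeta),\end{cases}\tag{12}$$
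and $dy=p\,dY$ throughout.

**Proposition 4.1** *Let $dY=\mu\,dt+dB$, where $B$ is a Brownian motion in some filtration and $\mu\ge1$ is progressive with $\int_0^\Lambda\mu^2dt<\infty$ a.s. Then (12) is a well-defined nonanticipating functional of $Y$, the same for all $\mu$, and*
$$\mathbb E\int_0^\Lambda p\,dY\ge\kappa\sqrt{e^\Lambda-1},\qquad\mathrm{Var}\int_0^\Lambda p\,dY\le1.$$
*If $\mu$ is bounded, then $\mathbb E\int_0^\Lambda p^2dt<\infty$.*

*Proof:* *Step 1: the dynamics of $s$.* The inverse of the map (10) has ordinary differentials
$$ds=\frac{dD-u\,dM}\eta,\qquad du=-\frac{w\,dM+\eta'\,dD}{s\eta\eta''},\qquad d^2s=\frac{s\eta''}\eta(du)^2.$$
Write $dU=dY-dt$. Since $\varepsilon'=-(1+\varepsilon^2)/(2\varepsilon)$ and $\alpha-\beta=\varepsilon(uq\eta''-wj^+/\eta)$, equations (11) give
$$dD=\frac s\varepsilon\Big(uq\eta''-\frac{wj^+}\eta\Big)dU+\frac{s}{2\varepsilon^2}\big[(1+\varepsilon^2)w-2\beta\big]dt.$$
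The coefficients of $dU$ in $s$ and in $u$ are therefore $-sj^+/(\varepsilon\eta)$ and $-q/\varepsilon$. By Itô's formula,
$$ds=-\frac{sj^+}{\varepsilon\eta}dU+\frac s{2\varepsilon^2\eta}\big[(1+\varepsilon^2)w-2\beta+q^2\eta''\big]dt,$$
and hence
$$d(s^2)=-\frac{2s^2j^+}{\varepsilon\eta}dU-\frac{s^2}{\varepsilon^2\eta}\big[\beta-(1+\varepsilon^2)w\big]dt.$$

Now $dU=dB+(\mu-1)dt$ with $\mu\ge1$. By Lemma 4.2, $s^2$ is a local supermartingale and $M$ is a local submartingale on $[0,\zeta)$. Let $\zeta_n\uparrow\zeta$ be the exit times from compact sets exhausting $\mathcal O$. Then
$$\mathbb E\,s(t\wedge\zeta_n)^2\le1,\qquad\mathbb EM(\zeta_n)\ge M(0),\qquad\sup_{t<\zeta}s(t)<\infty\ \text{ a.s.}\tag{13}$$

*Step 2: the limit at $\zeta$.* We have $|M|\le s$ and $|y|\le(1+\varepsilon(0))s$, so both processes have bounded paths. When $\mu\equiv1$, $M$ is a continuous local martingale. So is $y$, under the equivalent measure that makes $Y$ a Brownian motion. Both therefore converge at $\zeta$ and have finite quadratic variation. By absolute continuity of the law of $Y$, the same holds for every $\mu$.

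The limit point lies outside $\mathcal O$. If $\zeta=\Lambda$, then $M-y=\varepsilon sw\to0$. Thus either $M(\zeta)=y(\zeta)$, or else $\zeta<\Lambda$ and $\varepsilon u=1$ at $\zeta$.

*Step 3: after $\zeta$.* We claim that
$$\mathbb E[y(\Lambda)|\mathcal F_\zeta]\ge M(\zeta),\qquad\mathbb E[y(\Lambda)^2|\mathcal F_\zeta]\le\liminf_n s(\zeta_n)^2.\tag{14}$$
In the first case of Step 2, $y(\Lambda)=M(\zeta)$, and (14) follows from $|M|\le s$.

In the second case, evaluate $s$, $u$ and $\eta$ at time $\zeta$, and put $\tau=\Lambda-\zeta$. Then $u>0$, $y(\zeta)=-s\eta/u$ and $e^{-\tau}=u^2/(1+u^2)$. Solving $dy=-y\,dY$ and using $\mu\ge1$ gives
$$|y(\Lambda)|\le|y(\zeta)|\exp\big(-B(\Lambda)+B(\zeta)-3\tau/2\big).$$
By the last assertion of Lemma 4.1,
$$\mathbb E[y(\Lambda)|\mathcal F_\zeta]\ge-\frac{su\eta}{1+u^2}\ge-s\eta'=M(\zeta),\qquad\mathbb E[y(\Lambda)^2|\mathcal F_\zeta]\le\frac{s^2\eta^2}{1+u^2}\le s^2.$$
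This proves (14).

*Step 4: conclusion.* The variables $M(\zeta_n)$ are bounded in $L^2$. So (13), (14) and Fatou's lemma give $\mathbb Ey(\Lambda)\ge M(0)$ and $\mathbb Ey(\Lambda)^2\le1$. The gain is $y(\Lambda)-y(0)$, and both bounds follow.

Finally, let $\mu$ be bounded. Itô's formula for $y^2$ and the inequality $2|yp\mu|\le\frac12p^2+2\mu^2y^2$ give
$$\tfrac12\mathbb E\int_0^{\zeta_n}p^2dt\le\mathbb Ey(\zeta_n)^2+2\|\mu\|_\infty^2\,\mathbb E\int_0^{\zeta_n}y^2dt.$$
The right side is bounded in $n$ by (13). After $\zeta$ we have $|p|\le|y|$, and the conditional second moment of $y(t)$ is at most $y(\zeta)^2$, as in Step 3. *Q.E.D.*

### 4.2 The Sharp Bound

We can now prove the main result.

**Theorem 4.1** *Let $\kappa$ be given by (6)–(7).*

(i) *Under Assumption 2.1,*
$$\kappa\sqrt{e^\Lambda-1}\le H\le\sqrt{e^\Lambda-1}.$$
*More precisely, put $\lambda(t)=\int_0^t|\theta^*|^2ds$ and $Y(\lambda(t))=\int_0^t\theta^{*\top}dX$. The portfolio $\pi^\circ(t)=p(\lambda(t))\theta^*(t)$ belongs to $\Pi$ and satisfies $m(\pi^\circ)\ge\kappa H^*$ and $v(\pi^\circ)\le1$.*

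(ii) *The constant is best possible. Already for $d=T=1$ and $K\equiv[a,b]$,*
$$\inf_{0<a<b<\infty}\frac H{H^*}=\kappa.$$

*Proof:* (i) In the deterministic clock $\lambda$, the process $Y$ is a Brownian motion with drift $\mu=\theta^{*\top}\theta/|\theta^*|^2$. We have $\mu\ge1$ by (1), and $\int\mu^2d\lambda\le\int|\theta|^2dt<\infty$. In scenario $\theta^*$ we have $\mu\equiv1$. Now apply Proposition 4.1 and Lemma 3.1.

(ii) Fix $\delta>0$. With $\tau=1+\delta-t$ and $u=-x/\sqrt\tau$, define on $[0,1]\times\mathbb R$
$$F(t,x)=\tau\eta(u)^2,\qquad\nu(t,x)=\frac{(F_x)^+}{2F}=\frac{(\eta'(u))^-}{\sqrt\tau\,\eta(u)}.$$
The function $\nu$ is nonnegative and bounded. By (8),
$$F_t+\tfrac12F_{xx}-\nu F_x+\nu^2F=-\eta w+\eta\eta''+\eta'^2-((\eta')^-)^2=0.$$
Let $L(t)=\mathcal E_t(\int\nu(\cdot,W^*)dW^*)$. Then $F(t,W^*(t))/L(t)$ is a nonnegative local martingale under $\mathbb P^*$. Since $F(1,x)\ge x^2$,
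$$\mathbb E^*\frac{W^*(1)^2}{L(1)}\le F(0,0)=(1+\delta)\kappa^2.$$

Take $b=1+\sup\nu$ and $0<a<1$, so that $a+\nu\in[a,b]$. By (4),
$$\frac{H^2}{(H^*)^2}\le\frac1{e^{a^2}-1}\,\mathbb E^*\frac{\big(1-e^{-aW^*(1)-a^2/2}\big)^2}{L(1)}.$$
The $\mathbb P^*$-law of $(W^*,L)$ does not depend on $a$, and $1/L(1)$ has all moments. By dominated convergence, the right side tends to $\mathbb E^*[W^*(1)^2/L(1)]$ as $a\downarrow0$. Letting $\delta\downarrow0$ completes the proof. *Q.E.D.*

**Remark 4.1** The portfolio $\pi^\circ$ depends on the ambiguity set only through $\theta^*$. Scale it to guarantee a given mean. Its variance in every scenario is then at most $\kappa^{-2}\approx1.198$ times that of an efficient investor who has the same target and knows that the premium is $\theta^*$.

**Remark 4.2** No positive constant follows from convexity alone. Take one period and two states. Let the risk-neutral probability of the good state be $q_0$, and let its true probability range over $[q_1,1/2]$, with $0<q_0<q_1$. Every gain is a multiple of $\mathbf 1_{\rm good}-q_0$. The ratio corresponding to $H/H^*$ is $2\sqrt{q_1(1-q_1)}$, which can be arbitrarily small.

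Proposition 4.1 also covers ambiguous covariances. For the next statement only, the excess returns follow $dR=\bar b(t)dt+\sigma(t)dW$ with progressive coefficients. The investor observes $R$, the matrix $\Sigma=\sigma\sigma^\top$ through quadratic variation, and the running gains of funds formed from these observations.

**Corollary 4.1** *Suppose $(\bar b(t),\Sigma(t))$ is only known to lie in a compact convex set on which $\bar b\ne0$ and $\Sigma$ is positive definite. Let $R_*$ be the minimum of $\bar b^\top\Sigma^{-1}\bar b$ on this set. There is a portfolio, square integrable in each scenario, whose gain has mean at least $\kappa\sqrt{e^{R_*T}-1}$ and variance at most $1$ in every scenario.*

*Proof:* Let $(\bar b_*,\Sigma_*)$ be a minimizer and put $h=\Sigma_*^{-1}\bar b_*$. The first-order condition is $2h^\top\bar b-h^\top\Sigma h\ge R_*$, whence $h^\top\bar b\ge\sqrt{R_*\,h^\top\Sigma h}$. The fund holding
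$$h\,\sqrt{R_*/(h^\top\Sigma(t)h)}$$
thus has variance rate $R_*$ and a bounded drift of at least $R_*$. Apply Proposition 4.1 in the clock $R_*t$. *Q.E.D.*

Here again $\sqrt{e^{R_*T}-1}$ is an upper bound for the slope, since it is the classical slope in the constant scenario $(\bar b_*,\Sigma_*)$.

We finally show that two simpler choices of portfolio fail to reach $\kappa$. Let $c\approx0.6399$ be the root of $\varphi(c)+c\Phi(c)=2\varphi(0)$, and put
$$\kappa_0=\big(2c\varphi(0)+\Phi(-c)\big)^{1/2}\approx0.878<\kappa.$$

**Proposition 4.2** *Let $d=T=1$ and $K\equiv[a,\infty)$. As $a\downarrow0$:*

(i) *the Sharpe-optimal portfolio satisfies $H(\pi^*)/H^*=O(a)$;*

(ii) *the supremum of $H(\pi)/H^*$ over portfolios whose gain is a function of $X(1)$ is at most $\kappa_0+o(1)$.*

*Proof:* (i) Here $G(\pi^*)=1-e^{-aX(1)-a^2/2}$, so $m(\pi^*)=1-e^{-a^2}\le a^2$, while $H^*\ge a$. Take $\theta(t)=2/a$ when $t>1/2$ and $W(1/2)>0$, and $\theta(t)=a$ otherwise. In this scenario the gain converges a.s. to $(1-e^{-1})\mathbf 1_{W(1/2)>0}$. Hence $\liminf v(\pi^*)\ge(1-e^{-1})^2/4$.

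(ii) Let $\ell(x)=1$ for $x\le-c$ and $\ell(x)=|x|/c$ for $x>-c$. For $\delta\in(0,1)$ put $\ell_\delta=\delta+(1-\delta)\ell$. By the choice of $c$, $\ell_\delta\varphi$ is a probability density. It stochastically dominates $\varphi$, because $\ell_\delta\le1$ to the left of $c$ and $\ell_\delta\ge1$ to the right. So it is the density of $g(N)$ for some function with $g(x)\ge x$.

For $0<t_0<1$ put $N_0=W(t_0)/\sqrt{t_0}$, and consider the scenario
$$\theta(t)=a+\mathbf 1_{t>t_0}\,\frac{\sqrt{t_0}\,(g(N_0)-N_0)}{1-t_0}.$$
Then $X(1)-a=\sqrt{t_0}\,g(N_0)+W(1)-W(t_0)$, whose density tends to $\ell_\delta\varphi$ in $L^1$ as $t_0\uparrow1$. If $G(\pi)$ is a function of $X(1)$, Fatou's lemma shows that its variance under $\ell_\delta(W^*(1))\,d\mathbb P^*$ is at most $v(\pi)$. The argument of (5) now gives
$$\frac{H(\pi)^2}{(H^*)^2}\le\frac1{e^{a^2}-1}\,\mathbb E\frac{(1-e^{-aN-a^2/2})^2}{\ell_\delta(N)}.$$
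As $a\downarrow0$, the right side tends to
$$\mathbb E\frac{N^2}{\ell_\delta(N)}\le\frac1{1-\delta}\,\mathbb E\frac{N^2}{\ell(N)}=\frac{\kappa_0^2}{1-\delta}.$$
Let $\delta\downarrow0$. *Q.E.D.*

**Remark 4.3** With constant volatility, functions of $X(1)$ are functions of the terminal stock price. Path dependence is therefore necessary to secure $\kappa$. These effects matter when the minimal premium is small, as when a confidence region for the excess returns nearly touches zero. For large $\Lambda$ the portfolio $\pi^*$ performs well: (1) and (3) give $m(\pi^*)=1-e^{-\Lambda}$ and $v(\pi^*)\le e^{-\Lambda}$, so $H(\pi^*)/H^*\ge\sqrt{1-e^{-\Lambda}}$.

## 5 Concluding Remarks

We have studied the mean–variance model that Jin and Zhou [8] formulated and set aside. Its frontier lies strictly below the Sharpe line except in the degenerate case of Theorem 3.2, and the supremum of the relative loss is exactly $1-\kappa$. The two criteria thus have close optimal values, although the optimal portfolio for the Sharpe ratio can be arbitrarily poor for the other.

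The portfolio $\pi^\circ$ has the best possible universal guarantee, but we do not claim that it is efficient for a given ambiguity set. The efficient portfolio of Theorem 3.1 requires bounded ambiguity and the solution of a convex problem, for which we have no closed form in general. It would be of interest to find the smallest value of $H/H^*$ at each fixed $\Lambda$, and to determine what remains of Theorem 4.1 when bankruptcy is prohibited.
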